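\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\mx}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\newenvironment{proof}{\par{\it Proof}. \ignorespaces}{\hfill$\Box$\par\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Analytic Perturbation Theory for Port-Hamiltonian Realizations of Positive Real Descriptor Systems}
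\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The behavior of port-Hamiltonian realizations under perturbations that preserve regularity and positive realness is studied. We prove that a regular positive real descriptor system that depends analytically on one real parameter in an open interval has, on every compact subinterval, an analytic port-Hamiltonian realization of the same order that is regular for every parameter value. Polynomial families on the real line have polynomial realizations. No controllability, observability or strictness is assumed, and the index and the McMillan degree may change with the parameter. For polynomial families on $\R^d$, an analytic realization exists after blowing up the parameter space and increasing the order. Analyticity cannot be replaced by smoothness: we construct a $C^\infty$ curve, and also a polynomial four-parameter family, of minimal positive real two-ports of order one that have no continuous regular port-Hamiltonian realization of any finite order.
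\end{abstract}

{\bf Keywords} Port-Hamiltonian descriptor system, positive real system, perturbation theory, Kalman-Yakubovich-Popov inequality, sums of squares.

{\bf AMS} 93B15, 93B35, 47A55, 15A22, 14P99

\section{Introduction}\label{intro}
This paper is concerned with the way in which a port-Hamiltonian realization depends on the system that it realizes. We begin with the two system classes involved.

A linear time-invariant \emph{descriptor system} $\Sigma=(E,A,B,C,D)$ of \emph{order} $n$ with $m$ ports is given by
\begin{equation}\label{sys}
E\dot x=Ax+Bu,\qquad y=Cx+Du,
\end{equation}
where $E,A\in\R^{n\times n}$, $B,C^T\in\R^{n\times m}$ and $D\in\R^{m\times m}$. It is \emph{regular} if $\det(sE-A)$ is not the zero polynomial, and then its \emph{transfer function} is
\[
\cT(s)=C(sE-A)^{-1}B+D.
\]
We write $\C_+$ for the open right half plane, and $M\geq0$ if $M$ is symmetric (or Hermitian) and positive semidefinite.

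\begin{definition}
A regular system (\ref{sys}) is \emph{positive real} if $\cT$ has no pole in $\C_+$ and $\cT(s)+\cT(s)^H\geq0$ for all $s\in\C_+$.
\end{definition}

\begin{definition}
System (\ref{sys}) is \emph{port-Hamiltonian (pH)}, with \emph{structure matrices} $E$, $J$, $R$, $Q$, $G$, $P$, $S$, $N$, if $J=-J^T$, $N=-N^T$, and
\[
\mx{A&B\\C&D}=\mx{(J-R)Q&G-P\\(G+P)^TQ&S+N},\qquad E^TQ\geq0,\qquad \mx{Q^TRQ&Q^TP\\P^TQ&S}\geq0.
\]
\end{definition}

Every positive real system has the same transfer function as some regular pH system. Cherifi, Gernandt and Hinsen \cite{CGH} construct one by splitting off the polynomial part $M_0+sM_1$ of $\cT$. Chu and Mehrmann \cite{CM} show that a completely controllable, completely observable and positive real system is itself pH exactly when $D+D^T\geq0$. They treat the general case by passing to such a subsystem and shifting its feedthrough term.

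Both constructions rest on rank decisions. An arbitrarily small perturbation can change the index, the McMillan degree and the coefficient $M_1$, and the perturbation analysis in the index two case is stated as an open problem in \cite[Remark~4]{CM}. One would like to know whether this sensitivity belongs to the constructions or to the realization problem itself. To make the question precise, we consider families of systems.

\begin{definition}\label{def:fam}
Let $\Sigma(p)$ be a family of regular systems with transfer functions $\cT(p,s)$. A \emph{pH realization} of the family is a family of structure matrices, of a fixed order $\hat n$, that defines for \emph{every} $p$ a regular pH system with transfer function $\cT(p,s)$. It is called continuous, analytic or polynomial if all its structure matrices have this property as functions of $p$.
\end{definition}

Analytic always means real-analytic. A scalar parameter is denoted by $t$. It is not time, and all systems are time-invariant. We study the following two questions.

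\textbf{Problem 1.} Let a regular positive real descriptor system depend analytically or polynomially on parameters. Decide whether it has a pH realization that depends on them in the same way, including at the points where the index or the degree changes.

\textbf{Problem 2.} Decide whether a pH realization can be chosen as a continuous function of the coefficients of a positive real system, at least locally and at the price of a larger order.

For one parameter, the answer to Problem~1 is affirmative, with the same order $n$ and without further assumptions on the systems (Theorem~\ref{thm:main}). In the analytic case this holds on compact subintervals of an open parameter interval, and in the polynomial case on all of $\R$. For polynomial families on $\R^d$, an analytic realization of possibly larger order exists after blow-ups (Theorem~\ref{thm:multi}). The answer to Problem~2 is negative already for $n=1$ and $m=2$, whatever finite order is allowed, and even along a $C^\infty$ curve (Theorem~\ref{thm:no}). This resembles the eigenvector problem for symmetric matrices, where Rellich's theorem holds for analytic curves, fails for smooth curves \cite{Rel}, and holds in several parameters after blow-ups \cite{KP}.

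The closest results known to us need a nondegeneracy assumption. Extremal Riccati solutions of standard systems are analytic in a parameter under stabilizability and conditions on the imaginary eigenvalues of the Hamiltonian matrix \cite{Del,RR}. Spectral factors are analytic under positive definiteness \cite{Pra}. Strictly feasible linear matrix inequalities have continuous, and even polynomial, solutions on compact parameter sets \cite{Bli,Gus}. Robust pH forms of strictly passive systems are studied in \cite{BMV,BPV}. Lossless two-variable functions were realized by Kummert by treating one variable as a parameter \cite{Kum,Kne}. We have to allow arbitrary transitions between lossy and lossless, minimal and non-minimal, and proper and improper behavior.

Our proofs use several known ideas. These are the application of Artin's theorem to passivity \cite{Kog,PW}, the matrix form of Cassels' theorem \cite{Cas,Djo,FRS,HS}, storage functions obtained from two-variable polynomial matrices \cite{WT}, and the feedthrough shift of \cite{CM}. They produce a realization whose entries have poles in the parameter. The decisive step is to remove these poles while keeping the pencil regular and the order unchanged.

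Section~\ref{S2} collects preliminaries. Problem~1 is treated in Section~\ref{S3} for one parameter and in Section~\ref{S4} for several. Problem~2 is solved in Section~\ref{S5}, and Section~\ref{S6} contains concluding remarks.

\section{Preliminaries}\label{S2}
For a system (\ref{sys}) and $Q\in\R^{n\times n}$ set
\[
\cK(Q)=\mx{-A^TQ-Q^TA&C^T-Q^TB\\C-B^TQ&D+D^T}.
\]
This is the matrix of the quadratic form $2u^T(Cx+Du)-2(Qx)^T(Ax+Bu)$. A pH system satisfies the \emph{Kalman-Yakubovich-Popov (KYP) inequality}
\begin{equation}\label{kyp}
\cK(Q)\geq0,\qquad E^TQ\geq0.
\end{equation}
Conversely, a nonsingular solution $Q$ of (\ref{kyp}) yields structure matrices through
\begin{equation}\label{struct}
J-R=AQ^{-1},\quad G-P=B,\quad G+P=Q^{-T}C^T,\quad S+N=D,
\end{equation}
with $R$ and $S$ symmetric. If the system is regular, $E^TQ$ is symmetric, and $x(s)=(sE-A)^{-1}B$, then $Ax(s)+B=sEx(s)$ gives
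\begin{equation}\label{balance}
\mx{x(\zeta)\\I}^T\cK(Q)\mx{x(\eta)\\I}=\cT(\eta)+\cT(\zeta)^T-(\zeta+\eta)\,x(\zeta)^TE^TQx(\eta).
\end{equation}

The first lemma is essentially known, see \cite{MMW18,MMW21}.
\begin{lemma}\label{lem:ker}
(a) Let (\ref{sys}), regular or not, be pH with $Q=I$. If $(\lambda E-A)v=0$ with $\lambda\in\C_+$, then $Ev=Av=A^Tv=0$ and $Cv=B^Tv$.

(b) A regular pH system has no eigenvalue in $\C_+$.
\end{lemma}
\begin{proof}
(a) We have
\[
0=2\,{\rm Re}\,v^H(\lambda E-A)v=2\,{\rm Re}(\lambda)\,v^HEv+\mx{v\\0}^H\cK(I)\mx{v\\0}.
\]
Both terms are nonnegative, so $Ev=0$, $(A+A^T)v=0$ and $(C-B^T)v=0$. Moreover $Av=\lambda Ev=0$.

(b) Let $(\lambda E-A)v=0$ with $\lambda\in\C_+$. Part (a) for $(Q^TE,Q^TA,Q^TB,C,D)$ gives $E^TQv=A^TQv=0$, so $Qv=0$ by regularity. Then $Av=(J-R)Qv=0$ and $Ev=0$, so $v=0$.
\end{proof}

\begin{lemma}\label{lem:cont}
For a continuous family of regular positive real systems, $\cT(p,1)$ is continuous in $p$.
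\end{lemma}
\begin{proof}
Let $p_k\to p$. The functions $(I+\cT(p_k,s))^{-1}$ are analytic in $\C_+$ and have norm at most one. They converge to $(I+\cT(p,s))^{-1}$ outside the finitely many eigenvalues of $\Sigma(p)$. By Vitali's theorem they converge at every point of $\C_+$.
\end{proof}

We treat a family as a single system over a field. Let the parameter set $\Omega$ and the ring $\cO$ be one of the following.
\begin{itemize}
\item[(A)] $\Omega=[a,b]$, and $\cO$ consists of the germs of analytic functions on open intervals containing $[a,b]$. Statements about parameter values refer to a sufficiently small such interval.
\item[(P)] $\Omega=\R$ and $\cO=\R[t]$.
\item[(M)] $\Omega=\R^d$, and $\cO$ consists of the rational functions whose denominator has no real zero.
\end{itemize}
Let $\F$ be the field of fractions of $\cO$. A property holds \emph{generically} if it holds outside the zero set of a nonzero element of $\cO$. A matrix over $\F$ is called semidefinite, and a system over $\F$ positive real or pH, if this is true generically. The rank of a matrix over $\F$ is its generic rank. A sum of squares of nonzero elements of $\F$ is nonzero. By evaluation at generic points, Lemma~\ref{lem:ker}(a) holds over $\F$ for real $\lambda>0$.

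A regular system is \emph{completely controllable} if $\mx{\alpha E-\beta A&B}$ has rank $n$ for all $(\alpha,\beta)\neq(0,0)$ from the algebraic closure of the field. It is \emph{completely observable} if the same is true for $\mx{\alpha E^T-\beta A^T&C^T}$. Choose $\sigma>0$ such that $\sigma E-A$ is nonsingular, and set
\begin{equation}\label{sigma}
E_\sigma=(\sigma E-A)^{-1}E,\qquad B_\sigma=(\sigma E-A)^{-1}B.
\end{equation}
Then $x(s)=(I+(s-\sigma)E_\sigma)^{-1}B_\sigma$. By the Hautus test, the two properties mean that $(E_\sigma,B_\sigma)$ is controllable and that $(E_\sigma,C)$ is observable. By Kalman's rank test, they hold over $\F$ if and only if they hold generically.

The next two lemmas show that a spectral factorization is possible without leaving $\F$, provided that the factor may have many rows. The results of Artin, Schreier and Tarski that we use can be found in \cite{BCR}.

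\begin{lemma}\label{lem:artin}
Let $f\in\F(\omega)$ be nonnegative for generic parameter values and all real $\omega$ at which it is defined. Then $f$ is a sum of squares in $\F(\omega)$.
\end{lemma}
\begin{proof}
In the cases (P) and (M) this is Artin's solution of Hilbert's 17th problem. In case (A), after multiplication by a square we may assume that $f\in\cO[\omega]$. If $f$ is not a sum of squares, then by the Artin-Schreier theorem $\F(\omega)$ has a field ordering $\prec$ with $f\prec0$.

An element of $\cO$ that is positive on $[a,b]$ is a square, and hence is positive for $\prec$. Thus every element of $\cO$ lies between two real numbers in this ordering. Moreover, $t_0=\sup\{c\in\R\mid c\prec t\}$ belongs to $[a,b]$, and $t-t_0$ is infinitesimal. Any nonzero $g\in\cO$ can be written as $(t-t_0)^k(c+(t-t_0)h)$ with $c\in\R\setminus\{0\}$ and $h\in\cO$. Therefore the sign of $g$ for $\prec$ is the sign of its values immediately to the right of $t_0$ if $t\succ t_0$, and immediately to the left of $t_0$ otherwise.

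By Tarski's quantifier elimination, whether $f$ takes a negative value on a real closed field is decided by the signs of finitely many integer polynomials in its coefficients. It takes a negative value on the real closure of $(\F(\omega),\prec)$. Hence it takes a negative value on $\R$ for all parameter values in a one-sided neighborhood of $t_0$, which is a contradiction.
\end{proof}

\begin{lemma}\label{lem:fact}
Let $\Phi\in\F[s]^{m\times m}$ satisfy $\Phi(-s)^T=\Phi(s)$, and suppose that generically $\Phi(i\omega)\geq0$ for all real $\omega$. Then $\Phi(s)=H(-s)^TH(s)$ for a polynomial matrix $H$ over $\F$ with $m$ columns.
\end{lemma}
\begin{proof}
Step 1: Write $\Phi(i\omega)=\Phi_1(\omega)+i\Phi_2(\omega)$ with $\Phi_1,\Phi_2$ over $\F[\omega]$. Then
\[
\Delta=\mx{\Phi_1&-\Phi_2\\ \Phi_2&\Phi_1}\geq0.
\]
Diagonalizing $\Delta$ by a congruence and using Lemma~\ref{lem:artin}, we get $\Delta=Y^TY$ with $Y\in\F(\omega)^{r\times2m}$.

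Step 2: We may take $Y$ polynomial. This is the matrix form of Cassels' theorem, and we include the reflection argument. The module $\cM=\{c\in\F[\omega]^{2m}\mid Yc\mbox{ is polynomial}\}$ has a finite codimension $\delta(Y)$ over $\F$. Suppose that $c$ is polynomial and $v=Yc$ is not. Write $v=w+a/g$, where $g$ is the least common denominator, $w$ and $a\neq0$ are polynomial vectors, and $\deg a<\deg g$. Then $\cM'=\cM+\F[\omega]c$ has codimension $\delta(Y)-\deg g$. Since $v^Tv=c^T\Delta c$ is a polynomial, so is
\[
h:=a^Ta/g=g\,(v^Tv-w^Tw)-2w^Ta.
\]
We have $h\neq0$ and $\deg h<\deg g$. The reflection $\Gamma=I-2aa^T/(gh)$ satisfies $\Gamma^T\Gamma=I$, and for $z\in Y\cM$,
\[
\Gamma z=z-2(v^Tz-w^Tz)\frac ah,\qquad \Gamma v=w-(v^Tv-w^Tw)\frac ah .
\]
The expressions in parentheses are polynomials. Hence, modulo polynomial vectors, $\Gamma Y\cM'$ lies in $\F[\omega]a/h$, which has dimension at most $\deg h$. It follows that
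\[
\delta(\Gamma Y)\leq\delta(Y)-\deg g+\deg h<\delta(Y).
\]
After finitely many reflections $Y$ is polynomial.

Step 3: Define $H_1,H_2$ over $\F[s]$ by
\[
H_1(s)+iH_2(s)=\frac1{\sqrt2}\,Y(-is)\mx{I\\-iI}.
\]
Then $\Phi(s)=(H_1(-s)-iH_2(-s))^T(H_1(s)+iH_2(s))$, as one checks at $s=i\omega$. Taking the part with coefficients in $\F$ gives the assertion with $H=\mx{H_1^T&H_2^T}^T$.
\end{proof}

\section{Solution of Problem 1 for one parameter}\label{S3}
We first construct a pH realization over $\F$. This takes three lemmas, which are valid in all the cases (A), (P) and (M). For a system over $\F$ let
\[
\cV=\{(x,u)\in\F^{n+m}\mid Ax+Bu\in\im E\}.
\]

\begin{lemma}\label{lem:storage}
Consider a system over $\F$ that is regular, positive real, completely controllable and completely observable. Then there is a symmetric $X\in\F^{n\times n}$ such that $E^TXE\geq0$ and the form $\cK(XE)$ is positive semidefinite on $\cV$.
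\end{lemma}
\begin{proof}
Step 1: Define $e,f:\cV\to\im E$ by $e(x,u)=Ex$ and $f(x,u)=Ax+Bu$. Since $\rank\mx{E&B}=n$, the map $e$ is onto and $\dim\cV=\rank E+m$. For any $\lambda$ in the algebraic closure of $\F$ and $z\in\im E$, the equation $(\lambda E-A)x-Bu=z$ has a solution, and this solution satisfies $Ax+Bu\in\im E$. So $\lambda e-f$ is onto as well, that is, $se-f$ is the pencil of a controllable pair.

Its Brunovsk\'y form \cite{Kai}, which exists over any field, gives bases $v_{jk}$, $0\leq k\leq\kappa_j$, of $\cV$ and $z_{jk}$, $0\leq k<\kappa_j$, of $\im E$, where $j=1,\ldots,m$, such that
\[
ev_{jk}=z_{jk},\qquad fv_{jk}=z_{j,k-1},\qquad z_{j,-1}=z_{j,\kappa_j}=0.
\]
Let $V(s)$ and $Z(s)$ have the columns $\sum_kv_{jk}s^k$ and $\sum_kz_{jk}s^k$. Then $eV=Z$ and $fV=sZ$. Let $V_x$ and $U$ be the state and input parts of $V$, and set $Y=CV_x+DU$. We obtain $(sE-A)V_x=BU$ and $Y=\cT U$.

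Step 2: Set $\Phi(\zeta,\eta)=U(\zeta)^TY(\eta)+Y(\zeta)^TU(\eta)$. Positive realness gives $\Phi(-i\omega,i\omega)\geq0$, so $\Phi(-s,s)=H(-s)^TH(s)$ by Lemma~\ref{lem:fact}. The $j$th diagonal entry has degree at most $2\kappa_j$, and leading coefficients in a sum of squares do not cancel. Thus the $j$th column of $H$ has degree at most $\kappa_j$, and $H(s)=\ell V(s)$ for a linear map $\ell$ on $\cV$. Furthermore,
\[
\Psi(\zeta,\eta)=\frac{\Phi(\zeta,\eta)-H(\zeta)^TH(\eta)}{\zeta+\eta}
\]
is a polynomial matrix with $\Psi(\zeta,\eta)^T=\Psi(\eta,\zeta)$. Its $(j,l)$ entry has degree less than $\kappa_j$ in $\zeta$ and less than $\kappa_l$ in $\eta$. Hence $\Psi(\zeta,\eta)=Z(\zeta)^TXZ(\eta)$ for a symmetric $X$, and
\[
V(\zeta)^T\cK(XE)V(\eta)=\Phi(\zeta,\eta)-(\zeta+\eta)\Psi(\zeta,\eta)=H(\zeta)^TH(\eta).
\]
Comparing coefficients yields $v^T\cK(XE)v=(\ell v)^T(\ell v)$ for $v\in\cV$.

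Step 3: To show that $E^TXE\geq0$, fix a generic parameter value. Suppose that $(U+Y)(\lambda)c=0$ with $\lambda\in\C_+$. Since $I+\cT(\lambda)$ is nonsingular, $U(\lambda)c=Y(\lambda)c=0$. Observability gives $V_x(\lambda)c=0$, and then $c=0$ because the $v_{jk}$ are independent. Therefore
\[
\Theta=\mx{U-Y\\ \sqrt2\,H}(U+Y)^{-1}
\]
is analytic in $\C_+$. It satisfies
\[
2(\zeta+\eta)\Psi(\zeta,\eta)=(U+Y)(\zeta)^T\big(I-\Theta(\zeta)^T\Theta(\eta)\big)(U+Y)(\eta).
\]
So $\Theta$ is rational and isometric on the imaginary axis, and $\|\Theta\|\leq1$ in $\C_+$ by the maximum principle. For such a function and positive $\lambda_1,\ldots,\lambda_n$, the Pick matrix with the blocks $(I-\Theta(\lambda_k)^T\Theta(\lambda_l))/(\lambda_k+\lambda_l)$ is positive semidefinite; see e.g.\ \cite[Lemma~3.2]{Kne} for the version on the disk. Hence so is the matrix with the blocks $Z(\lambda_k)^TXZ(\lambda_l)$. For distinct $\lambda_k$, the columns of the $Z(\lambda_k)$ span $\im E$, and the assertion follows.
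\end{proof}

The next lemma extends the inequality from $\cV$ to the whole space. It uses the usual semidefinite completion of a block tridiagonal pattern.

\begin{lemma}\label{lem:ext}
Consider a system over $\F$ with $\rank\mx{E&B}=n$ and $D+D^T\geq0$. If $X$ has the properties stated in Lemma~\ref{lem:storage}, then (\ref{kyp}) has a solution $Q\in\F^{n\times n}$.
\end{lemma}
\begin{proof}
Let the columns of $T$ be a basis of $\ker E^T$, and set $\rho(x,u)=T^T(Ax+Bu)$, so that $\cV=\ker\rho$. The restriction of $\rho$ to $\cU=\{(0,u)\mid u\in\F^m\}$ is onto. Hence
\[
\F^{n+m}=\cX_1\oplus\cX_2\oplus\cX_3\quad\mbox{with}\quad \cV=\cX_1\oplus\cX_2,\quad \cU=\cX_2\oplus\cX_3.
\]
In adapted coordinates $(z_1,z_2,z_3)$, the state $x$ is an invertible linear function of $z_1$ alone, and $\rho$ is an invertible linear function of $z_3$ alone.

Take $Q=XE+T\Lambda$. Then $E^TQ=E^TXE\geq0$. Let $M_{jk}$ be the blocks of the form $\cK(Q)$ in these coordinates. The matrix $\Lambda$ contributes $-2(\Lambda x)^T\rho$. It therefore affects only $M_{13}=M_{31}^T$, and this block can be given any value. The restrictions of the form to $\cV$ and $\cU$ are semidefinite. In particular $M_{23}=M_{22}\Gamma$ for some $\Gamma$ over $\F$, and $M_{33}-\Gamma^TM_{22}\Gamma\geq0$. With the choice $M_{13}=M_{12}\Gamma$, the form equals
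\[
\mx{z_1\\z_2+\Gamma z_3}^T\mx{M_{11}&M_{12}\\M_{21}&M_{22}}\mx{z_1\\z_2+\Gamma z_3}+z_3^T(M_{33}-\Gamma^TM_{22}\Gamma)z_3,
\]
which is semidefinite.
\end{proof}

We now apply the feedthrough shift of \cite[Section~4]{CM}. We need a form of it in which the new feedthrough term can be kept free of poles.

\begin{lemma}\label{lem:field}
Consider a regular positive real system of order $n$ over $\F$. There is a subspace $\cU_0\subset\F^m$ with the following property. Let $\Pi$ be any projector onto $\cU_0$; if $D+D^T\geq0$, then $\Pi=I$ is also allowed. Then $\cT$ is the transfer function of a regular pH system over $\F$ with $Q=I$, order at most $n$, and feedthrough term
\begin{equation}\label{Dhat}
\hat D=D\Pi-\Pi^TD^T(I-\Pi).
\end{equation}
\end{lemma}
\begin{proof}
Step 1: Let $(E_0,B_0,C_0)$ be the controllable and observable part of the triple $(E_\sigma,B_\sigma,C)$ from (\ref{sigma}). The system $(E_0,\sigma E_0-I,B_0,C_0,D)$ has transfer function $\cT$. So we may assume that the given system is completely controllable and completely observable. Take $X$ from Lemma~\ref{lem:storage}.

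Step 2: Let $\cU_0=\{u\mid Bu\in\im E\}$. For $u\in\cU_0$ we have $(0,u)\in\cV$, so $D+D^T$ is semidefinite on $\cU_0$. For both choices of $\Pi$ it follows that
\[
\hat D+\hat D^T=\Pi^T(D+D^T)\Pi\geq0.
\]
Since $\hat D-D$ vanishes on $\cU_0$, there is a $W$ with $E^TW=0$ and $\hat D=D-W^TB$. Set $\tilde C=C-W^TA$. Replacing $(C,D)$ by $(\tilde C,\hat D)$ does not change the output on $\cV$. So it changes neither $\cT$ nor the restriction of $\cK(XE)$ to $\cV$. Lemma~\ref{lem:ext} gives a solution $Q$ of (\ref{kyp}) for $(E,A,B,\tilde C,\hat D)$.

Step 3: The system $(\tilde E,\tilde A,\tilde B,\tilde C,\hat D)=(Q^TE,Q^TA,Q^TB,\tilde C,\hat D)$ satisfies (\ref{kyp}) with the identity matrix, but it may be singular. With $x(s)=(sE-A)^{-1}B$ we have
\begin{equation}\label{xs}
(s\tilde E-\tilde A)x(s)=\tilde B,\qquad \cT(s)=\tilde Cx(s)+\hat D.
\end{equation}
Let $v\in\ker(\sigma\tilde E-\tilde A)$. By Lemma~\ref{lem:ker}(a) and (\ref{xs}), $\tilde Ev=\tilde Av=\tilde A^Tv=0$ and $\tilde Cv=\tilde B^Tv=0$. After a congruence that makes this kernel a coordinate subspace, the corresponding rows and columns of the system vanish. Deleting them leaves a regular pH system with $Q=I$. By (\ref{xs}), its transfer function is $\cT$.
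\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
Let $\Sigma(t)$ be a descriptor system of order $n$ that is regular and positive real for every $t$ in an open interval $\mathbb I$.

(a) If the coefficients are analytic and $[a,b]\subset\mathbb I$, then on an open interval containing $[a,b]$ the family has an analytic pH realization of order $n$ with $Q=I$.

(b) If the coefficients are polynomials and $\mathbb I=\R$, then the family has a polynomial pH realization of order $n$ with $Q=I$ on $\R$.

In both cases, if $D(t)+D(t)^T\geq0$ for all $t$, then the feedthrough term can be kept.
\end{theorem}
\begin{proof}
We are in case (A) or (P).

Step 1: The ring $\cO$ is a principal ideal domain, because each of its nonzero elements is a polynomial times a unit. The quotient of $\cO^m$ by $\cU_0\cap\cO^m$ is torsion free, so this submodule is a direct summand. Hence in Lemma~\ref{lem:field} we can choose $\Pi$, and with it $\hat D$, over $\cO$. If $D+D^T\geq0$, we take $\Pi=I$ and get $\hat D=D$.

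Let $(\hat E,\hat A,\hat B,\hat C,\hat D)$ be the resulting system, and let $g\in\cO$ be a common denominator of its entries. We replace it by $(g^2\hat E,g^2\hat A,g\hat B,g\hat C,\hat D)$ and set $F=\hat E-\hat A$. Then
\begin{itemize}
\item[(i)] all entries lie in $\cO$, and by continuity (\ref{kyp}) holds with $Q=I$ for all $t$;
\item[(ii)] generically, $F(t)$ is nonsingular and the transfer function is $\cT(t,s)$.
\end{itemize}
The first part of (ii) follows from Lemma~\ref{lem:ker}(b). So $\det F$ has finitely many zeros in $\Omega$, counted with multiplicity. Let $t_0$ be one of them. We show that their number can be lowered while (i), (ii) and $\hat D$ are preserved.

Step 2: We claim that $F(t_0)v=0$ and $\hat C(t_0)v=0$ for some real $v\neq0$. Suppose that there is no such $v$. For $t\neq t_0$ near $t_0$, the matrix $K(t)=F(t)^{-1}\hat B(t)$ satisfies
\[
\mx{F(t)\\ \hat C(t)}K(t)=\mx{\hat B(t)\\ \cT(t,1)-\hat D(t)}.
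\]
The first factor has full column rank at $t_0$. The right-hand side is bounded near $t_0$, by Lemma~\ref{lem:cont} and because $\hat D$ has no pole. Hence $K(t)$ is bounded, and a limit point $K_0$ satisfies $\hat B(t_0)=F(t_0)K_0$. Now take any nonzero $v\in\ker F(t_0)$. Lemma~\ref{lem:ker}(a) gives
\[
\hat C(t_0)v=\hat B(t_0)^Tv=K_0^TF(t_0)^Tv=0,
\]
a contradiction.

Step 3: After a constant congruence, $v$ is the first unit vector. By Lemma~\ref{lem:ker}(a), the first rows of $\hat E,\hat A,\hat B$ and the first columns of $\hat E,\hat A,\hat C$ vanish at $t_0$. The $(1,1)$ entries of $\hat E$ and $-\hat A$ are nonnegative on both sides of $t_0$, so they vanish there at least to second order. With $\Lambda=\diag((t-t_0)^{-1},1,\ldots,1)$, the system
\[
(\Lambda\hat E\Lambda,\ \Lambda\hat A\Lambda,\ \Lambda\hat B,\ \hat C\Lambda,\ \hat D)
\]
therefore has entries in $\cO$. It again satisfies (i) and (ii), and $\det F$ has been divided by $(t-t_0)^2$.

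Step 4: After finitely many such steps, $\det F$ has no zero in $\Omega$. In case (A) it then has none in a neighborhood of $\Omega$. So the system is regular for every $t$, and by continuity its transfer function is $\cT(t,s)$ for every $t$. If its order is less than $n$, we append decoupled equations $0=-x_j$. The structure matrices are given by (\ref{struct}) with $Q=I$, and their entries lie in $\cO$.
\end{proof}

Under the hypotheses of \cite[Theorem~13]{CM}, the coefficients do not have to be changed at all. That theorem is the case of a constant family in the following corollary.

\begin{corollary}\label{cor:Q}
In Theorem~\ref{thm:main}(a), suppose that for every $t$ the system $\Sigma(t)$ is completely controllable, completely observable, and satisfies $D(t)+D(t)^T\geq0$. Then near $[a,b]$ the family $\Sigma(t)$ itself is pH, with analytic structure matrices and nonsingular $Q(t)$.
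\end{corollary}
\begin{proof}
Lemmas~\ref{lem:storage} and~\ref{lem:ext} give a solution $Q$ of (\ref{kyp}) over $\F$. Suppose that it has a pole of order $k\geq1$ at $t_0\in[a,b]$, and let $Q_*\neq0$ be the limit of $(t-t_0)^kQ(t)$. Multiply (\ref{kyp}) by $(t-t_0)^k$ and let $t$ decrease to $t_0$. This shows that, at $t_0$, the system $(Q_*^TE,Q_*^TA,Q_*^TB,0,0)$ satisfies (\ref{kyp}) with the identity matrix. The zero diagonal block forces $Q_*^TB=0$.

Thus $Q_*^T(\sigma E-A)x(\sigma)=0$ for every $\sigma>0$ that is not an eigenvalue, and $Q_*^TEx(\sigma)=0$ by Lemma~\ref{lem:ker}(a). By complete controllability, the columns of the $x(\sigma)$ span $\R^n$ and $\mx{E&B}$ has full row rank. Hence $Q_*=0$, a contradiction. So $Q$ is analytic and solves (\ref{kyp}) for all $t$.

Nonsingularity follows as in \cite[Theorem~10]{CM}. If $Qv=0$, then (\ref{kyp}) gives $Q^TEv=Q^TAv=0$ and $Cv=0$. So $sE-A$ restricts to a square pencil from $\ker Q$ to $\ker Q^T$. If $\ker Q\neq\{0\}$, then a finite or infinite eigenvalue of this pencil violates complete observability. The structure matrices now follow from (\ref{struct}).
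\end{proof}

A physical parameter often keeps a system passive for one sign only. Applying Theorem~\ref{thm:main}(a) to $\Sigma(\tau^2)$ gives the following result.

\begin{corollary}\label{cor:sqrt}
Let $\Sigma(t)$ have order $n$, be analytic near $t=0$, and be regular and positive real for small $t\geq0$. Then for small $t\geq0$ it has a pH realization of order $n$ with $Q=I$ whose structure matrices are convergent power series in $\sqrt t$. In particular, they differ from their values at $t=0$ by $O(\sqrt t)$.
\end{corollary}

The exponent $1/2$ does not depend on the order, the index, or the multiplicities of poles and spectral zeros. For $Q=I$ it cannot be improved, even with a larger order.

\begin{example}{\rm
Let $\cT(t,s)=t/(s+1)$ for $t\geq0$. Suppose that $(E,A,B,C,D)$ is a pH realization with $Q=I$, of any order, that differs from its value at $t=0$ by $o(\sqrt t)$. Set $F=sE-A$, and let $x_0$ be the value of $(E-A)^{-1}B$ at $t=0$. At $t=0$, (\ref{balance}) with $\zeta=\eta=1$ shows that $Ex_0=0$ and $(x_0,1)\in\ker\cK(I)$. Hence $B=Fx_0$ and $C=-x_0^TF$ at $t=0$, for all $s$. For all $t$ we have
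\[
\cT(t,s)=\big(D+Cx_0-x_0^TB+x_0^TFx_0\big)+(C+x_0^TF)F^{-1}(B-Fx_0).
\]
The first term is affine in $s$, and the second is $o(t)$ for fixed $s>0$. This contradicts $\cT(t,1)-2\cT(t,2)+\cT(t,3)=t/12$.
}\end{example}

The next two examples show that the usual constructions lose regularity in the parameter where Corollary~\ref{cor:Q} does not.

\begin{example}{\rm
Consider
\[
E=\mx{t^2&-1\\0&0},\quad A=-I,\quad B=\mx{0\\1},\quad C=\mx{1&0},\quad D=0,
\]
with $\cT(t,s)=s/(t^2s+1)$. For $t\neq0$ the index is one and $(M_0,M_1)=(t^{-2},0)$. For $t=0$ the index is two and $(M_0,M_1)=(0,1)$. So $M_1$ jumps and $M_0$ is unbounded. Nevertheless,
\[
Q=\mx{t^2&-1\\1&0}
\]
is nonsingular for all $t$ and gives $E^TQ=E^TE\geq0$ and $\cK(Q)=\diag(2t^2,0,0)\geq0$.
}\end{example}

\begin{example}{\rm
Consider $E=I$, $D=1$ and
\[
A=\mx{0&1\\-1&-2},\quad B=\mx{0\\1},\quad C=\mx{t^2-1&\frac{t^2-3}2},\quad Q=\frac12\mx{1+5t^2&2+2t^2\\2+2t^2&5+t^2}.
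\]
Then $Q$ is positive definite. With $w=u-x_1-2x_2$, the form $\frac12\cK(Q)$ is $w^2+t^2x_1^2$, so (\ref{kyp}) holds. The real symmetric solutions of the associated Riccati equation are those for which the form has rank one. A comparison of coefficients shows that the form is then $(w\pm\sqrt{2|t|}\,x_2+|t|x_1)^2$, and that the $(2,2)$ entry of the solution is $\frac12(5+t^2)\mp\sqrt{8|t|}$. Hence no Riccati solution is Lipschitz continuous at $t=0$. The additional rows in Lemma~\ref{lem:fact} are therefore essential.
}\end{example}

\section{Port-Hamiltonian realizations with several parameters}\label{S4}
With several parameters the division in the proof of Theorem~\ref{thm:main} is not available, and we will see in Section~\ref{S5} that the theorem fails. What remains is a locally bounded rational realization with a fixed Hamiltonian. Its points of indeterminacy can be removed by blow-ups, as is done for eigenvectors in \cite{KP}.

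We use Hironaka's theorem \cite{Hir} in the following form. For a nonzero real polynomial $h$ on $\R^d$, there is a finite composition $\pi:\cM\to\R^d$ of blow-ups with smooth centers such that $h\circ\pi$ is, in suitable local coordinates at each point, a monomial times a nonvanishing analytic function. The map $\pi$ is analytic, proper and onto, and it is an isomorphism between dense open subsets.

\begin{theorem}\label{thm:multi}
Let $\Sigma(p)$ be regular and positive real for all $p\in\R^d$. Suppose that its entries are polynomials or, more generally, rational functions whose denominators have no real zero.

(a) There is a system $\hat\Sigma(p)$ of some order $2r$, with rational entries that are locally bounded on $\R^d$, such that
\[
\hat E=\diag(I_r,0),\qquad \det(\hat E-\hat A)=1,
\]
and generically $\hat\Sigma(p)$ is pH with $Q=I$ and has the transfer function $\cT(p,s)$.

(b) There is a finite composition of blow-ups $\pi:\cM\to\R^d$ such that $\hat\Sigma\circ\pi$ extends to an analytic pH realization of $\Sigma\circ\pi$ on all of $\cM$.
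\end{theorem}
\begin{proof}
(a) Let $(E,A,B,C,D)$ now denote the pH system over $\F$ given by Lemma~\ref{lem:field} in case (M). By diagonalization and Artin's theorem, $E=L^TL$ with $L\in\F^{r\times\hat n}$, where $\hat n$ is its order. With $F=E-A$ define
\[
\mx{T_{11}&T_{12}\\T_{21}&T_{22}}=\mx{L\\C}F^{-1}\mx{L^T&B}+\mx{0&0\\0&D}.
\]
Fix a generic $p$. For arbitrary $\xi$ and $u$, set $x=F^{-1}(L^T\xi+Bu)$ and $g=Lx=T_{11}\xi+T_{12}u$. Then $Ax+Bu=L^T(g-\xi)$, so $\cK(I)\geq0$ gives
\begin{equation}\label{q}
q(\xi,u):=u^T(T_{21}\xi+T_{22}u)+g^T\xi-g^Tg\geq0.
\end{equation}
By Lemma~\ref{lem:cont}, $T_{22}=\cT(p,1)$ is locally bounded. Setting $u=0$ in (\ref{q}) gives $\|T_{11}\|\leq1$, and setting $\xi=0$ gives $\|T_{12}\|^2\leq\|T_{22}\|$. The mixed term $u^T(T_{21}+T_{12}^T-2T_{12}^TT_{11})\xi$ of the semidefinite form $q$ is bounded in terms of its diagonal blocks. So $T_{21}$ is locally bounded too. Define
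\[
\hat E=\mx{I&0\\0&0},\quad \hat A=\mx{-I&2T_{11}-I\\I&-T_{11}},\quad \hat B=\mx{2T_{12}\\-T_{12}},\quad \hat C=\mx{0&T_{21}},\quad \hat D=T_{22}.
\]
With the state $(z,\xi)$, this system reads
\[
\dot z=2g-z-\xi,\qquad 0=z-g,\qquad y=T_{21}\xi+T_{22}u.
\]
Its form $\frac12\cK(I)$ is
\[
u^Ty-z^T(2g-z-\xi)-\xi^T(z-g)=q(\xi,u)+\|z-g\|^2\geq0.
\]
Adding twice the second block row of $\hat E-\hat A$ to the first shows that its determinant is $1$.

To find the transfer function, let $x=(sE-A)^{-1}Bu$, $z=Lx$ and $\xi=(1-s)z$. Then $Fx=L^T\xi+Bu$. Hence $g=z$, $sz=2g-z-\xi$, and $y=Cx+Du=\cT(p,s)u$.

(b) Apply Hironaka's theorem to the product of the numerators and denominators of the nonzero entries of $\hat\Sigma$. A factor of a monomial times a unit is of the same form. So, locally on $\cM$, each nonzero entry of $\hat\Sigma\circ\pi$ is a unit times a monomial with integer exponents. By local boundedness no exponent is negative, so the entries extend analytically. The inequality (\ref{kyp}), the identity $\det(\hat E-\hat A)=1$ and the equality of the transfer functions extend from a dense set by continuity.
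\end{proof}

\begin{remark}{\rm
A polynomial family that is regular and positive real only on the box $[-1,1]^d$ is covered by Theorem~\ref{thm:multi} after the substitution $p_j=2\tau_j/(1+\tau_j^2)$.
}\end{remark}

\section{Solution of Problem 2}\label{S5}
For $p=(\alpha,\beta,p_+,p_-)\in\R^4$ set $\gamma=p_+^2+p_-^2$ and $\delta=p_+^2-p_-^2$. Let $\Sigma(p)$ be the two-port of order one given by
\begin{equation}\label{family}
E=1,\quad A=-\alpha^2,\quad B=\mx{1&0},\quad C=\mx{1-\alpha^2\beta^2\\2\alpha(\delta-\alpha\beta\gamma)},\quad D=\mx{\beta^2&\beta\gamma\\ \beta\gamma&\gamma^2}.
\end{equation}
If $\delta=\pm\gamma$, then with $\rho_\pm=\pm1-\alpha\beta$ one computes
\[
\cK(\rho_\pm^2)=2\mx{\alpha\rho_\pm&\beta&\gamma}^T\mx{\alpha\rho_\pm&\beta&\gamma}\geq0,
\]
and (\ref{balance}) gives
\begin{equation}\label{popov}
\cT(s)+\cT(-s)^T=2\mx{v_\pm(-s)\\ \gamma}\mx{v_\pm(s)&\gamma},\qquad v_\pm(s)=\frac{\beta s\pm\alpha}{s+\alpha^2}.
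\end{equation}
In general $|\delta|\leq\gamma$, and $\cK(Q)$ is affine in $(Q,\delta)$. So a convex combination of $\rho_+^2$ and $\rho_-^2$ solves (\ref{kyp}), and by (\ref{balance}) every $\Sigma(p)$ is positive real. For $|\alpha\beta|<1$ it is also completely controllable, completely observable, and pH. The transfer function of $\Sigma(0)$ is $\diag(1/s,0)$.

At $\gamma=0$, the two functions $v_\pm$ are different spectral factors for the same system. The following lemma shows that a realization can be the limit from both sides only if it has an eigenvalue at the zero of $v_+$.

\begin{lemma}\label{lem:hidden}
Let $p_*=(\alpha_*,\beta_*,0,0)$ with $\alpha_*,\beta_*>0$. Let $p_k^+$ and $p_k^-$ converge to $p_*$, with $\delta=\gamma>0$ at $p_k^+$ and $-\delta=\gamma>0$ at $p_k^-$. Suppose that a pH realization of (\ref{family}), of any order $\hat n$, is defined at these points and at $p_*$, and is continuous at $p_*$. Then its pencil at $p_*$ has the eigenvalue $-\alpha_*/\beta_*$.
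\end{lemma}
\begin{proof}
Let $\lambda=\alpha_*/\beta_*$. Let $\hat E,\hat A,\hat B$ and $\hat\cK=\hat\cK(\hat Q)\geq0$ belong to the realization, and define
\[
\chi(s)=\det(s\hat E-\hat A),\qquad \Xi(s)=\mx{\Xi_1(s)&\Xi_2(s)}=\frac1{\sqrt2}\,\hat\cK^{1/2}\mx{(s\hat E-\hat A)^{-1}\hat B\\I_2}.
\]
By Lemma~\ref{lem:ker}(b), $\chi$ has no zero in $\C_+$. Hence $\Xi$ is analytic in $\C_+$, and $\Xi(\lambda)$ is continuous at $p_*$. By (\ref{balance}), $2\,\Xi(-s)^T\Xi(s)=\cT(s)+\cT(-s)^T$.

At $p_k^\pm$, (\ref{popov}) shows that $\gamma\Xi_1-v_\pm\Xi_2$ has norm zero on the imaginary axis. With $\varphi=\Xi_2/\gamma$ we thus have
\begin{equation}\label{phi}
\Xi_1=v_\pm\varphi,\qquad \varphi(-s)^T\varphi(s)=1.
\end{equation}
The maximum principle gives $\|\varphi(\lambda)\|\leq1$.

Along $p_k^-$ we have $v_-(\lambda)\to0$, so $\Xi_1(\lambda)=0$ at $p_*$. Along $p_k^+$ the value $v_+(\lambda)$ has a nonzero limit. By continuity at $p_*$ and (\ref{phi}), it follows that $\varphi(\lambda)\to0$ along $p_k^+$.

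Consider $\psi=\chi\varphi$ along $p_k^+$. It is a real polynomial vector of degree at most $\hat n$, and
\begin{equation}\label{psi}
\psi(-s)^T\psi(s)=\chi(-s)\chi(s).
\end{equation}
In particular $\|\psi(i\omega)\|=|\chi(i\omega)|$, so the coefficients of $\psi$ stay bounded. Since $\psi(\lambda)\to0$, (\ref{psi}) yields $\chi(-\lambda)\chi(\lambda)=0$ at $p_*$. As $\chi(\lambda)\neq0$, we obtain $\chi(-\lambda)=0$.
\end{proof}

Near $p=0$ the ratio $\alpha/\beta$ takes all positive values, while a regular pencil has only finitely many eigenvalues. This gives the answer to Problem~2.

\begin{theorem}\label{thm:no}
Let $\hat n$ be any finite order, and let the matrix $Q$ of the realization be arbitrary, singular or not.

(a) The polynomial family (\ref{family}) has no continuous pH realization of order $\hat n$ on any neighborhood of $0\in\R^4$.

(b) There is a $C^\infty$ curve $p:\R\to\R^4$ with $p(0)=0$ such that $\Sigma(p(t))$ has no continuous pH realization of order $\hat n$ on any neighborhood of $t=0$.
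\end{theorem}
\begin{proof}
Suppose that such a realization exists, and let $\chi$ be the determinant of its pencil.

(a) Let $\lambda>0$. For small $\varepsilon>0$, Lemma~\ref{lem:hidden} shows that $\chi(-\lambda)=0$ at the point $(\varepsilon\lambda,\varepsilon,0,0)$. Letting $\varepsilon\to0$, we get $\chi(-\lambda)=0$ at $p=0$. Since $\lambda$ is arbitrary, this contradicts regularity.

(b) Let $h(t)=e^{-1/t}$ for $t>0$ and $h(t)=0$ for $t\leq0$. Set $p(t)=0$ for $t\leq0$, and
\[
p(t)=h(t)\,\Big(2+\sin\frac1t,\ \ 1,\ \ h\big(\sin\frac\pi t\big),\ \ h\big(-\sin\frac\pi t\big)\Big)\quad\mbox{for }t>0.
\]
Every derivative of the second factor grows at most like a power of $1/t$, so $p$ is $C^\infty$. At $t=1/k$ we have $p_+=p_-=0$ and $\alpha/\beta=2+\sin k$. On one side of this point $\delta=\gamma>0$, and on the other side $-\delta=\gamma>0$. By Lemma~\ref{lem:hidden}, $\chi(-2-\sin k)=0$ at $t=1/k$ for all large $k$. Every point of $[-1,1]$ is an accumulation point of the sequence $\sin k$. Hence at $t=0$ the polynomial $\chi$ vanishes on $[-3,-1]$, which again contradicts regularity.
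\end{proof}

\begin{corollary}
Consider the set of completely controllable, completely observable and positive real systems with $n=1$, $m=2$ and $D+D^T\geq0$. On no neighborhood of $\Sigma(0)$ in this set is there a continuous map that assigns to each system the structure matrices of a regular pH system of fixed order with the same transfer function.
\end{corollary}
\begin{proof}
The composition of such a map with (\ref{family}) would contradict Theorem~\ref{thm:no}(a).
\end{proof}

\begin{remark}{\rm
The conclusion of Theorem~\ref{thm:main}, in which the order is preserved, fails already for two parameters. Fix $\alpha=\beta=\frac12$ in (\ref{family}). At $p_+=p_-=0$, a continuous pH realization must have the pole $-\frac14$ as an eigenvalue. By Lemma~\ref{lem:hidden} it must also have the eigenvalue $-1$. So it cannot have order one.
}\end{remark}

\section{Concluding Remarks}\label{S6}
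The parameter dependence of pH realizations of regular positive real descriptor systems has been analyzed. Along an analytic curve of such systems, the discontinuities of the index, the degree and the polynomial part of the transfer function need not appear in the realization. It can be chosen analytic on compact subintervals and of the original order. With several parameters and polynomial data, analytic dependence is recovered after blow-ups and an increase of the order. In contrast, smooth curves of two-ports may have no continuous regular pH realization of any finite order.

The positive results are existence theorems. The constant in Corollary~\ref{cor:sqrt} depends on the curve, and we do not claim that the construction is numerically stable. We have not settled Problem~2 for $m=1$. It also remains open whether polynomial families in two or three parameters always have a continuous pH realization of some larger order.

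\begin{thebibliography}{99}
\bibitem{BMV} C.~Beattie, V.~Mehrmann, and P.~Van Dooren. Robust port-Hamiltonian representations of passive systems. {\em Automatica}, 100:182--186, 2019.
\bibitem{BPV} P.~Benner, A.~Prajapati, and P.~Van Dooren. Robust forms for passive descriptor systems. arXiv:2609.39465, 2026.
\bibitem{Bli} P.-A. Bliman. An existence result for polynomial solutions of parameter-dependent LMIs. {\em Systems Control Lett.}, 51:165--169, 2004.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. {\em Real Algebraic Geometry}. Springer, Berlin, 1998.
\bibitem{Cas} J.~W.~S. Cassels. On the representation of rational functions as sums of squares. {\em Acta Arith.}, 9:79--82, 1964.
\bibitem{CGH} K.~Cherifi, H.~Gernandt, and D.~Hinsen. The difference between port-Hamiltonian, passive and positive real descriptor systems. {\em Math. Control Signals Systems}, 2023. arXiv:2204.04990.
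\bibitem{CM} D.~Chu and V.~Mehrmann. Port-Hamiltonian realizations of positive real descriptor systems. arXiv:2408.14115, 2024.
\bibitem{Del} D.~F. Delchamps. Analytic feedback control and the algebraic Riccati equation. {\em IEEE Trans. Automat. Control}, 29:1031--1033, 1984.
\bibitem{Djo} D.~\v{Z}. Djokovi\'c. Hermitian matrices over polynomial rings. {\em J. Algebra}, 43:359--374, 1976.
\bibitem{FRS} J.~F. Fernando, J.~M. Ruiz, and C.~Scheiderer. Sums of squares of linear forms. {\em Math. Res. Lett.}, 13, 2006.
\bibitem{Gus} S.~V. Gusev. Parameter-dependent S-procedure and Yakubovich lemma. arXiv:math/0612794, 2006.
\bibitem{HS} C.~Hanselka and R.~Sinn. Positive semidefinite univariate matrix polynomials. {\em Math. Z.}, 292:83--101, 2019.
\bibitem{Hir} H.~Hironaka. Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. {\em Ann. of Math.}, 79:109--326, 1964.
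\bibitem{Kai} T.~Kailath. {\em Linear Systems}. Prentice-Hall, Englewood Cliffs, 1980.
\bibitem{Kne} G.~Knese. Kummert's approach to realization on the bidisk. arXiv:1907.13191, 2019.
\bibitem{Kog} T.~Koga. Synthesis of finite passive $n$-ports with prescribed positive real matrices of several variables. {\em IEEE Trans. Circuit Theory}, 15:2--23, 1968.
\bibitem{Kum} A.~Kummert. Synthesis of two-dimensional lossless $m$-ports with prescribed scattering matrix. {\em Circuits Systems Signal Process.}, 8:97--119, 1989.
\bibitem{KP} K.~Kurdyka and L.~Paunescu. Hyperbolic polynomials and multiparameter real-analytic perturbation theory. {\em Duke Math. J.}, 141:123--149, 2008.
\bibitem{MMW18} C.~Mehl, V.~Mehrmann, and M.~Wojtylak. Linear algebra properties of dissipative Hamiltonian descriptor systems. {\em SIAM J. Matrix Anal. Appl.}, 39:1489--1519, 2018.
\bibitem{MMW21} C.~Mehl, V.~Mehrmann, and M.~Wojtylak. Distance problems for dissipative Hamiltonian systems and related matrix polynomials. {\em Linear Algebra Appl.}, 623:335--366, 2021.
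\bibitem{PW} H.~K. Pillai and J.~C. Willems. Lossless and dissipative distributed systems. {\em SIAM J. Control Optim.}, 40:1406--1430, 2002.
\bibitem{Pra} C.~Praagman. On the factorization of rational matrices depending on a parameter. Report, Eindhoven University of Technology, 1987.
\bibitem{RR} A.~C.~M. Ran and L.~Rodman. On parameter dependence of solutions of algebraic Riccati equations. {\em Math. Control Signals Systems}, 1:269--284, 1988.
\bibitem{Rel} F.~Rellich. {\em Perturbation Theory of Eigenvalue Problems}. Gordon and Breach, New York, 1969.
\bibitem{WT} J.~C. Willems and H.~L. Trentelman. On quadratic differential forms. {\em SIAM J. Control Optim.}, 36:1703--1749, 1998.
\end{thebibliography}

\end{document}
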